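\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Ordinal Collaborative Bandits: Square-root Regret from\\ Pairwise Comparisons without a Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recommendation from ordinal feedback: $S$ users arrive at random, and each arriving user is shown two of $K$ items and picks one. Preferences are ordered by an unknown score matrix of rank $r$. No features are given, and the rule that turns scores into choice probabilities is unknown and may differ between users. We ask whether low rank alone lets the users share the cost of finding their favorite items, and we prove two results:\\
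{\em (a)} there is an algorithm with regret $\widetilde O(r^6\sqrt{(S+K)T})$ over $T$ rounds, which is optimal in $S$, $K$ and $T$ up to logarithmic factors. It needs no incoherence, conditioning or cluster structure. It covers every link that is concave on positive score differences, with polylogarithmic dependence on the steepness of the link, and\\
{\em (b)} with exact comparisons and scores of $B$-bit precision, $\mathrm{poly}(r,B,\log SK)\cdot(S+SK/F)$ comparisons find the exact favorite of all but $F$ users in expectation. This trade-off is optimal up to the leading factor. In contrast, $\Omega(SK)$ comparisons are needed at rank four if the precision is unbounded or if full rankings are required.\\
Both results concern the amount of feedback; the algorithm takes exponential time.
\end{abstract}

\section{Introduction}

A recommender wants to show each user the item that this user likes best, and it learns only by offering pairs of items and watching which one is chosen. With $S$ users and $K$ items, treating each user as a separate dueling bandit gives regret of order $\sqrt{SKT}$ after $T$ rounds. This is useless until every user has visited about $K$ times. The usual remedy is to suppose that preferences come from a users $\times$ items {\em score matrix} of rank $r$. Such a matrix has about $r(S+K)$ parameters, so one hopes for regret $\mathrm{poly}(r)\sqrt{(S+K)T}$.

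There are two obstacles. {\em (a)} Favorites occupy only a $1/K$ fraction of the matrix. An estimate can therefore be excellent on average and miss all of them. Even for numerical rewards, the question of whether low rank alone gives the desired rate was left open in~\cite{Lee,Jedra}. {\em (b)} Choices do not measure scores. When the link between scores and choice probabilities is unknown, the data may determine only the order of each row. Two low-rank matrices can have the same row orders and be numerically far apart, so there is no accurate matrix estimate on which to base exploration.

\paragraph{Our contributions:} We show that the desired rate is attainable from ordinal feedback.\\
{\bf (a)} {\em A regret bound without a link function:} we obtain regret $\widetilde O(r^6\sqrt{(S+K)T})$ for every rank-$r$ score matrix and every unknown distribution of users (Theorem~\ref{thm:upper}). The main assumption on choices is that shrinking a score difference by a factor $\lambda$ leaves at least about a $\lambda$ fraction of the preference. Without an assumption of this kind the regret is $\Omega(\sqrt{SKT})$ at rank three (Theorem~\ref{thm:lower}). The upper bound also applies to numerical rewards that pass through unknown user-specific transformations, where the reward matrix itself may have full rank.\\
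{\bf (b)} {\em The comparison complexity of exact favorites:} we determine, up to a factor polynomial in the rank, the bit precision and $\log SK$, how many exact comparisons are needed to serve all but $F$ users their favorite (Theorems~\ref{thm:exact} and~\ref{thm:exactlower}). One consequence is that a near-linear number of triplet comparisons finds the exact nearest neighbor of $99\%$ of the points of any Euclidean configuration of bounded precision, with polynomial dependence on the dimension.

\subsection{Related Work}

We group earlier work by the kind of feedback and by what is known in advance.

\paragraph{Dueling bandits}
The single-user problem was introduced by Yue et al.~\cite{Yue}, and regret of order $\sqrt{KT}$ is attainable when there is a Condorcet winner~\cite{SG}. Contextual versions were studied by Dud\'ik et al.~\cite{Dudik} and by Saha and Krishnamurthy~\cite{SK}. Their bounds multiply the complexity of the model class by the number of items, so for low-rank matrices they do not improve on $\sqrt{SKT}$. Saha~\cite{Saha} and Bengs et al.~\cite{BSH} avoid this factor when the features and the link are known.

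\paragraph{Many users with numerical rewards}
Jain and Pal~\cite{JP} obtain $T^{2/3}$ regret for incoherent matrices, and $\sqrt T$ regret at rank one. Lee et al.~\cite{Lee} prove a bound of $\widetilde O(\sqrt{r^3(S+K)T})$ when the matrix has only $r$ distinct rows; see Lu and Zhang~\cite{LZ} for later work on that case. For general rank $r$ the bound in~\cite{Lee} grows as $T^{(3r+1)/(3r+2)}$. Jedra et al.~\cite{Jedra} reach $\widetilde O((S+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices of bounded rank, with an efficient algorithm, and record $\widetilde O(\sqrt{\mathrm{poly}(r)(S+K)T})$ as an open question. Liu et al.~\cite{LKL} allow an unknown link, in a model where the arms have observed matrix or tensor features.

\paragraph{Many users with passive ordinal data}
Lu and Negahban~\cite{LN} and Oh et al.~\cite{OTX} estimate a low-rank score matrix under a known logit model. Katz-Samuels and Scott~\cite{KS} allow each user an unknown monotone transformation of the scores. These are estimation results, and they do not bound the cost of locating top items.

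\paragraph{Adaptive comparisons}
Jamieson and Nowak~\cite{JN} rank items with a known embedding for a single user. Ghosh et al.~\cite{GCY} recover an unknown embedding approximately from triplets that follow a known noise model. Haghiri et al.~\cite{HGL} search for nearest neighbors by comparisons under expansion conditions on the point set. Kane et al.~\cite{KLMZ} show that comparisons among a few known vectors of bounded precision allow the labels of many others to be inferred. Our use of an ordered sample, a dimension bound and a leave-one-out argument follows their idea. In our problem the vectors are unknown and the comparisons may be intransitive.

\paragraph{Other tools}
Confining a sparse unknown set to a smaller region described by a few vertices is the container method of Kleitman and Winston~\cite{KW}. Explaining all columns through a few selected ones is standard in adaptive matrix completion~\cite{KrS}. We also use barycentric spanners~\cite{AK}, an $\epsilon$-net argument~\cite{HW}, and a volume potential analogous to the one used for online leverage scores~\cite{CMP}. We prove the versions that we need.

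\section{Regret Minimization from Comparisons}

There are $S$ users and $K$ items. User $i$ has a known nonempty menu $I_i\subseteq[K]$; the basic case is $I_i=[K]$. The score matrix $M\in[0,1]^{S\times K}$ is unknown and has rank at most $r$, where $1\le r\le K$. Let $j_i^*$ be an item of highest score on the menu of user $i$.

In round $t$, a user $i_t$ is drawn from an unknown distribution $\nu$, independently of the past. The learner sees $i_t$ and offers a {\em duel} between two items $j_t,k_t\in I_{i_t}$, which may be equal. When user $i$ is offered $(j,k)$, item $j$ wins with probability $\frac12+\Delta_i(j,k)$, independently of everything else. The numbers $\Delta_i(j,k)=-\Delta_i(k,j)$ are unknown. Writing $G_i(j)=\Delta_i(j_i^*,j)$, we use the standard dueling regret
\[
\Reg(T)=\E\sum_{t=1}^T\big(G_{i_t}(j_t)+G_{i_t}(k_t)\big).
\]
Throughout, $C$ and $c$ denote positive universal constants whose values may change.

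\section{Learning without a Link Function}

\subsection{Analytic results}

We do not assume that $\Delta_i(j,k)$ is a function of $M_{ij}-M_{ik}$. We use only the following.

\begin{assumption}\label{ass:link}
There are $\kappa\ge1$ and $B\ge0$ such that, for every user $i$ and all items on its menu:
\begin{enumerate}
\item[(A1)] if $0<\lambda\le1$ and $M_{ij}-M_{ik}\ge\lambda(M_{ij'}-M_{ik'})\ge0$, then $\Delta_i(j,k)\ge\frac{\lambda}{\kappa}\Delta_i(j',k')$;
\item[(A2)] $|\Delta_i(j,k)|\le2^B|M_{ij}-M_{ik}|$.
\end{enumerate}
\end{assumption}

Condition (A1) holds with $\kappa=1$ whenever $\Delta_i(j,k)=\phi_i(M_{ij}-M_{ik})$ for an odd nondecreasing function $\phi_i$ that is concave on $[0,1]$. This includes the Bradley--Terry--Luce and Thurstone models at any temperature, exact comparisons, and comparisons flipped with a fixed probability below one half. Different users may follow different models. Condition (A2) holds if each $\phi_i$ is $2^B$-Lipschitz, or if distinct scores in a row differ by at least $2^{-B}$. Thus $B$ counts bits of precision.

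\begin{theorem}\label{thm:upper}
Let $L=\lceil B+\log_2(4\kappa SKT)\rceil$. There is an algorithm that is given only $S,K,T,r,\kappa,B$ and the menus and that, under Assumption~\ref{ass:link}, satisfies
\[
\Reg(T)\le r^6(\kappa L)^{C}\sqrt{(S+K)T}.
\]
\end{theorem}

For example, if $K\le S$ then a number of visits per user that is polynomial in $r$, $\kappa$ and $L$ already makes the average regret small. In the Bradley--Terry--Luce model with scores in $[-W,W]$, the bound is polynomial in $\log(2+W)$. The next theorem shows that the rate is sharp and that (A1) cannot simply be omitted.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, let all menus be $[K]$, and let $\nu$ be uniform. For every algorithm:
\begin{enumerate}
\item[(a)] if $T\ge S+K$, some instance with $r\le2$, $\kappa=1$ and $B=0$ has $\Reg(T)\ge c\sqrt{(S+K)T}$;
\item[(b)] if $T\ge SK$, some instance of rank at most $3$ has $\Reg(T)\ge c\sqrt{SKT}$, although it satisfies (A2) with $B=2\log_2K$ and has $\Delta_i(j,k)\ge0$ whenever $M_{ij}\ge M_{ik}$.
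\end{enumerate}
\end{theorem}

The two theorems determine the minimax regret up to a factor polynomial in $r$, $\kappa$ and $L$. We have not tried to optimize this polynomial.

\subsubsection{Numerical rewards with unknown transformations}

Suppose instead that the learner offers one item $j$ to user $i$ and receives an independent reward in $[0,1]$, from a fixed distribution with mean $g_i(M_{ij})$.

\begin{corollary}\label{cor:numeric}
Suppose that the unknown functions $g_i$ satisfy $(x-y)/\kappa\le g_i(x)-g_i(y)\le x-y$ for $x\ge y$. There is an algorithm whose expected regret against the best item of each user is at most $r^6(\kappa\log_2(4\kappa SKT))^C\sqrt{(S+K)T}$.
\end{corollary}

The question in~\cite{Lee,Jedra} is the special case where every $g_i$ is the identity. For bounded rewards, the corollary shows that the rate asked for there does not even require the mean rewards to have low rank.

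\subsection{Exact comparisons}

Now let the learner choose the user as well, and ask questions of the form ``is $M_{ij}>M_{ik}$?'' for $j,k\in I_i$. We say that $M$ has precision $B$ if distinct entries of a row differ by at least $2^{-B}$.

\begin{theorem}\label{thm:exact}
Let $1\le F\le S$ and $L=\lceil B+\log_2(4SK)\rceil$. For matrices of rank at most $r$ and precision $B$, there is an algorithm that asks at most
\[
r^6L^C\Big(S+\frac{SK}{F}\Big)
\]
questions and outputs an item for each user. The expected number of users who do not receive a highest-scoring item of their menu is at most $F$.
\end{theorem}

For instance, let $x_1,\dots,x_n\in\{0,\dots,W\}^p$ be unknown points. The matrix $M_{ij}=1-\|x_i-x_j\|^2/(pW^2)$ has rank at most $p+2$ and precision $\log_2(pW^2)$. Take $I_i=[n]\setminus\{i\}$ and $1/n\le\rho\le1$. Then $p^6\,\mathrm{polylog}(npW)\cdot n/\rho$ triplet comparisons give an exact nearest neighbor for all but an expected fraction $\rho$ of the points.

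\begin{theorem}\label{thm:exactlower}
Let $K\ge16$ be even, let all menus be $[K]$, and let $F$ be an integer with $1\le F\le S/8$. Suppose that an algorithm asks at most $Q$ questions and errs on at most $F$ users in expectation on every instance of a class.
\begin{enumerate}
\item[(a)] For rank at most $2$ and precision $1$, finding favorites requires $Q\ge c(S+SK/F)$.
\item[(b)] For rank at most $4$ and precision $CK\log K$, finding favorites requires $Q\ge cSK$.
\item[(c)] For rank at most $4$ and precision $C\log K$, finding complete rankings requires $Q\ge cSK$.
\end{enumerate}
\end{theorem}

\section{The Search Algorithm}\label{sec:alg}

All of our upper bounds come from one search procedure. Each user holds a {\em reference} item. The procedure looks for the entries of the matrix that clearly beat the references, by repeating the following steps on a set $E$ that contains almost all of these entries.
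\begin{enumerate}
\item It finds a few such entries by random sampling. Their items become {\em anchors}, and each user compares some of them.
\item For each item, it asks a few users to place the item among their anchors.
\item It guesses the latent vectors of the anchors only. Under the correct guess, a typical item can be ruled out for most users, including users who never saw it.
\item It selects a guess using further samples. This halves the bound on the column sizes of $E$.
\end{enumerate}
If every column of $E$ has at most $D$ entries, about $S/D$ anchors are needed. If $E$ contains at least $F$ of the entries we seek, finding one takes about $KD/F$ samples. The product $SK/F$ does not depend on $D$, so the halving can be continued to the end.

To treat noisy and exact comparisons together, we describe the feedback by an oracle. Fix an integer $L\ge\log_2(4SK)$, a real number $F\in[2^{-L},S]$ and a large universal integer $C_0$. Set
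\[
d=r+1,\quad \Lambda=C_0d^3L^2,\quad \eta=\frac1\Lambda,\quad \sigma=2^{-L-1},\quad \xi=\frac1{2d},\quad \beta=\frac1{6d},\quad f=\frac F{8L^2}.
\]

\begin{definition}\label{def:oracle}
For each user $i$ and each $b\in I_i$, an {\em oracle} fixes a set of items of $I_i$ that {\em improve} on $b$, a set of items of $I_i$ that {\em dominate} $b$, and a tournament $\prec_{i,b}$ on $I_i$. A query to user $i$ with reference $b$ reveals either the two memberships of one item or the orientation of one pair. The oracle is {\em valid} if, for all $i$ and $b$:
\begin{enumerate}
\item[(O1)] every $j$ that improves on $b$ has $M_{ij}>M_{ib}$;
\item[(O2)] if some item dominates $b$, and $z$ is the smallest score of such an item, then all $j,k$ that do not improve on $b$ satisfy
\[
z-M_{ij}\ge2\sigma,\qquad\text{and}\qquad j\prec_{i,b}k\ \Longrightarrow\ z-M_{ij}\le(1+\eta)(z-M_{ik}).
\]
\end{enumerate}
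\end{definition}

Thus $j\prec k$ says that $j$ is nearly as good as $k$ or better, with a tolerance proportional to their distance below $z$. The tournament may have cycles.

The procedure is Algorithm~\ref{alg:search}. It {\em records} a sequence of references for each user, and it may {\em retire} a user; the others are {\em live}. An entry $(i,j)$ is a {\em candidate} if $i$ is live and $j$ dominates every recorded reference of $i$. The set of candidates can only shrink. A {\em batch} is a sequence of entries, which may belong to any users. The {\em list} of user $i$ in a batch consists of the first $\Lambda$ items $j$ of the batch, with repetitions, for which $(i,j)\in E$, or all of them if there are fewer. Three more notions are used in the algorithm.

\paragraph{Predecessors.}
Every tournament has a directed Hamiltonian path. Call the lexicographically first one {\em canonical}. Suppose user $i$ has reference $b_i$ and anchor set $J_i$, and write $\prec$ for $\prec_{i,b_i}$. For $(i,j)\in E$, define $a(i,j)\in J_i$ as follows. If $j$ improves on $b_i$, it is undefined. If $j\in J_i$, it is $j$. Otherwise it is the item just before $j$ on the canonical path $j_1\prec j_2\prec\cdots$ of $J_i\cup\{j\}$, and it is undefined if $j$ comes first. Once the tournament on $J_i$ is known, $\Lambda+1$ queries determine $a(i,j)$.

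\paragraph{Guesses.}
Let $\V$ consist of the vectors in $[-1,1]^d$ whose last coordinate is $1$ and whose coordinates are integer multiples of $\eta\sigma/(4d)$. A {\em guess} $\theta$ assigns a vector $\theta_a\in\V$ to each item $a$ of the batch from which the anchors are taken. Define
\[
U_i(\theta)=\Big\{u\in[-1,1]^d:\ \ip u{\theta_a}\ge\sigma\ \text{ for }a\in J_i,\quad \ip u{\theta_a}\le e^{2\eta}\ip u{\theta_{a'}}\ \text{ for }a\prec a'\text{ in }J_i\Big\}.
\]
A vector $x\in\V$ is {\em tied} to $a\in J_i$ for user $i$ if
\[
|\ip u{x-\theta_a}|\le\xi\ip u{\theta_a}\qquad\text{for every }u\in U_i(\theta).
\]
It {\em fits} the entry $(i,j)$ if $a(i,j)$ is defined and $x$ is tied to $a(i,j)$ for user $i$.

\paragraph{The set $E(\theta)$.}
The entries of each column of $E$ are placed in distinct slots numbered $1,\dots,D$, and some slots may be empty. The algorithm probes $\Lambda$ random slots of each column. Let $Z_j(\theta)$ be the set of $x\in\V$ for which at most $2\beta\Lambda$ probes of column $j$ land on an entry that $x$ does not fit.

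If $Z_j(\theta)$ is nonempty, choose $w_1,\dots,w_p\in Z_j(\theta)$ forming a basis of its span with the largest possible volume. By Cramer's rule, and because all last coordinates equal $1$, every $x\in Z_j(\theta)$ can be written as
\begin{equation}\label{eq:spanner}
x=\sum_{l=1}^p\lambda_lw_l,\qquad |\lambda_l|\le1,\qquad \sum_l\lambda_l=1,\qquad p\le d.
\end{equation}
Call $(i,j)\in E$ {\em cleared} if $w_1,\dots,w_p$ are all tied, for user $i$, to one and the same anchor in $J_i$. Checking this requires no further queries. Column $j$ of $E(\theta)$ consists of the uncleared entries of column $j$, provided that $Z_j(\theta)$ is nonempty and there are at most $D/2$ of them. Otherwise that column of $E(\theta)$ is empty.

\begin{algorithm}[t]
\caption{Ordinal search}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE An oracle, references $b_i\in I_i$, and the parameters $r,L,F$
\STATE Record every $b_i$. All users are live.
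\FOR{each of $3L$ passes}
\STATE $E\leftarrow\{(i,j):i\text{ is live},\ j\in I_i\}$ and $D\leftarrow S$
\WHILE{$D\ge1$}
\STATE $m\leftarrow\lceil\Lambda S/D\rceil$, \ $m'\leftarrow C_0dL^3m$, \ $N\leftarrow\lceil2(2m+m')KD/f\rceil$
\STATE {\bf Retire} each user with more than $KD/f$ entries in $E$, and delete its entries from $E$.
\STATE {\bf Sample} $N$ of the $KD$ slots, independently and uniformly. A {\em hit} is a draw that lands on a candidate. If there are fewer than $2m+m'$ hits, end the pass. Otherwise split the first $2m+m'$ hits into batches of sizes $m$, $m$ and $m'$.
\STATE {\bf Climb.} For each live user $i$, while an item of its list in the first batch improves on $b_i$, replace $b_i$ by that item (at most $\Lambda$ times). Record the final $b_i$.
\STATE {\bf Anchor.} Let $J_i$ be the set of items in the list of $i$ in the second batch that do not improve on $b_i$. Query the tournament $\prec_{i,b_i}$ on $J_i$.
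\STATE {\bf Probe} $\Lambda$ independent uniform slots of each column, finding $a(i,j)$ for each entry drawn.
\STATE {\bf Select} a guess $\hat\theta$ minimizing the number of hits in the third batch that are still candidates and lie outside $E(\hat\theta)$.
\STATE $E\leftarrow E(\hat\theta)$ and $D\leftarrow\lfloor D/2\rfloor$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Serving users in parallel}

In the bandit problem we cannot summon a user, so we must limit both the number of queries per user and the amount of waiting. A {\em stage} is a collection of queries in which the queries to a user depend only on earlier stages, on the algorithm's random choices, and on that user's own answers. Each iteration of the while loop takes two stages: one for Sample and one for the remaining steps.

We also add a halting rule. If some user receives more than $2N/f+C_0L$ draws in Sample, or more than $2\Lambda K/f+C_0L$ draws in Probe, the algorithm stops before making those queries.

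Say that a user {\em fails} if, at the end, some item of its menu dominates all of its recorded references.

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} uses at most $6L^2$ stages. It makes at most $r^6L^C(S+SK/F)$ queries in total and at most $r^6L^C(1+SK/F^2)$ queries to any one user. With a valid oracle, the score of a reference never decreases, and the expected number of users who fail is at most $F$.
\end{lemma}

Theorem~\ref{thm:exact} follows at once. Let both ``improves'' and ``dominates'' mean having a strictly higher score. For $j<k$, put $j\prec k$ if $M_{ij}>M_{ik}$, and $k\prec j$ otherwise. This oracle is valid because $2^{-B}\ge2\sigma$. For a user who does not fail, $j_i^*$ is no better than some recorded reference, so the final reference is a favorite.

\subsection{Remark on the implementation}

Being tied is a linear programming condition, but the algorithm enumerates $\V$ and up to $|\V|^m$ guesses. Its running time is therefore exponential in $S$, and we make no claim of computational efficiency.

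\section{Conclusion}

Low rank lets users share the search for their favorite items even when the feedback is ordinal and the link is unknown. The regret is then $\sqrt{(S+K)T}$ up to factors polynomial in $r$, $\kappa$ and $L$, although complete rankings can require $\Omega(SK)$ comparisons. We have not determined the best dependence on the rank in the ordinal model, or whether polynomial time suffices there.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

We deduce the theorem from Lemma~\ref{lem:search}, which is proved in Appendix~\ref{app:search}. There are three steps.
\begin{enumerate}
\item At each scale $\epsilon$, duels implement a valid oracle at a cost of about $1/\epsilon$ per query.
\item Running the search at all scales, with more failures allowed at smaller scales, produces references with a small average gap.
\item We repeat this in epochs of doubling length, charging each epoch for the gaps left by the previous one.
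\end{enumerate}

We first note three consequences of (A1). Taking $j'=k'$ shows that $\Delta_i(j,k)\ge0$ whenever $M_{ij}\ge M_{ik}$. Taking $\lambda=1$ gives
\begin{equation}\label{eq:monotone}
M_{ib'}\ge M_{ib}\quad\Longrightarrow\quad G_i(b')\le\kappa G_i(b).
\end{equation}
Finally, one of $M_{ij_i^*}-M_{ib}$ and $|M_{ib}-M_{ij}|$ is at least half of $M_{ij_i^*}-M_{ij}$. Taking $\lambda=1/2$ gives
\begin{equation}\label{eq:triangle}
G_i(j)\le2\kappa\big(G_i(b)+|\Delta_i(j,b)|\big).
\end{equation}
Accordingly, if a duel $(j,k)$ is played to answer a query with reference $b$, we call $|\Delta_i(j,b)|+|\Delta_i(k,b)|$ its {\em excess}.

\subsection{Implementing the oracle}

\begin{lemma}\label{lem:oracle}
Let $1/T\le\epsilon\le1$. There is a random oracle in which each query is answered by at most $r^6(\kappa L)^C/\epsilon^2$ duels of the queried user. With probability at least $1-2^{-10L}$, all of the following hold: the oracle is valid; every $j$ with $\Delta_i(j,b)>\epsilon$ dominates $b$; and the duels of each query have total excess at most $r^6(\kappa L)^C/\epsilon$.
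\end{lemma}

\begin{proof}
Each of the $O(SK^3)$ possible queries has its own independent duels, and a repeated query gets the same answer. We may therefore regard all answers as drawn in advance. Each concentration claim below follows from Hoeffding's inequality, and a union bound makes them all hold with the stated probability. We omit the index $i$ and put $\epsilon_0=\epsilon/(16\kappa)$.

\emph{Memberships.} For $\alpha=1,\frac12,\frac14,\dots$, play $(j,b)$ afresh $\lceil CL/\alpha^2\rceil$ times, and let $\hat\Delta(j,b)$ be the winning frequency of $j$ in these duels minus $\frac12$. Stop when $|\hat\Delta(j,b)|\ge\alpha$ or $\alpha\le\epsilon_0$. The error at each $\alpha$ is at most $\alpha/8$. On stopping, either $|\Delta(j,b)|\ge7\alpha/8$ or $\alpha\le\epsilon_0$, so
\begin{equation}\label{eq:relative}
|\hat\Delta(j,b)-\Delta(j,b)|\le\tfrac14\max\{|\Delta(j,b)|,\epsilon_0\}.
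\end{equation}
A value $\alpha$ is reached only if $|\Delta(j,b)|\le3\alpha$. Hence we use $O(L/\epsilon_0^2)$ duels, with total excess $O(L/\epsilon_0)$.

Declare that $j$ improves on $b$ if $\hat\Delta(j,b)\ge\epsilon_0$, and that $j$ dominates $b$ if $\hat\Delta(j,b)\ge3\epsilon/4$. By~\eqref{eq:relative}:
\begin{itemize}
\item if $j$ improves on $b$ then $\Delta(j,b)>0$, which gives (O1);
\item if $j$ does not improve on $b$ then $\Delta(j,b)<2\epsilon_0=\epsilon/(8\kappa)$;
\item if $\Delta(j,b)>\epsilon$ then $j$ dominates $b$;
\item if $j$ dominates $b$ then $\Delta(j,b)\ge\epsilon/2$.
\end{itemize}

\emph{Orientations.} Compute $\gamma=\max\{\epsilon,|\hat\Delta(j,b)|,|\hat\Delta(k,b)|\}$. Play $(j,k)$ afresh $\lceil C\kappa^2L/(\eta\gamma)^2\rceil$ times, and put the majority winner first in $\prec$, breaking ties by index. The majority has the correct sign whenever $|\Delta(j,k)|\ge\eta\gamma/(8\kappa)$. By~\eqref{eq:relative}, each of these duels has excess at most $4\gamma$. Since $\gamma\ge\epsilon$ and $\eta^{-2}=O(r^6L^4)$, the bounds on duels and excess follow.

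\emph{Condition (O2).} Let $j^\circ$ be a dominating item of smallest score $z$. Write $h=z-M_b$ and $A_j=z-M_j$. Since $\Delta(j^\circ,b)\ge\epsilon/2$, we have $h>0$, and (A2) gives $h\ge2^{-B}\epsilon/2$.

Let $j$ not improve on $b$. If $M_j-M_b\ge h/2$, then (A1) would give $\Delta(j,b)\ge\epsilon/(4\kappa)$, which is false. Therefore
\begin{equation}\label{eq:below}
A_j\ge h/2\ge2^{-L}=2\sigma\qquad\text{and}\qquad|M_j-M_b|\le A_j.
\end{equation}
Now suppose that neither $j$ nor $k$ improves on $b$, and that $A_j>(1+\eta)A_k$. Then $M_k-M_j=A_j-A_k\ge\eta A_j/2$. We claim that $\Delta(k,j)\ge\eta\gamma/(8\kappa)$, so that $k\prec j$ as required.

If $\gamma=\epsilon$, use $M_k-M_j\ge\eta h/4$ and apply (A1) with the pair $(j^\circ,b)$. Otherwise $\gamma=|\hat\Delta(l,b)|>\epsilon$ for some $l\in\{j,k\}$, and~\eqref{eq:relative} gives $|\Delta(l,b)|\ge4\gamma/5$. By~\eqref{eq:below} and $A_l\le A_j$, we have $M_k-M_j\ge\frac\eta2|M_l-M_b|$. So (A1) gives $\Delta(k,j)\ge2\eta\gamma/(5\kappa)$, which proves the claim.
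\end{proof}

\subsection{Improving the references}

Fix $H=r^6(\kappa L)^C$ at least as large as the leading factors in Lemmas~\ref{lem:search} and~\ref{lem:oracle}, and let $R=6L^3$. Call an oracle {\em good} if the event of Lemma~\ref{lem:oracle} holds.

\begin{lemma}\label{lem:improve}
Given $s$ users with references and an integer $1\le n\le T$, there is a procedure with at most $R$ stages that uses at most $n$ duels per user in each stage. It uses at most $L$ oracles. Conditionally on any good values of these oracles:
\begin{enumerate}
\item[(a)] every reference used has a score at least that of the user's initial reference;
\item[(b)] the total excess is at most $LH\sqrt{ns(s+K)}$;
\item[(c)] the final references satisfy $\E\sum_iG_i(b_i)\le3\kappa LH\sqrt{s(s+K)/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon_*=H\sqrt{(s+K)/(ns)}\ge T^{-1/2}$. If $\epsilon_*>1$, do nothing; then (c) holds because $G_i\le1/2$. Otherwise, for each of the at most $L$ scales $\epsilon\in\{\epsilon_*,2\epsilon_*,4\epsilon_*,\dots\}\cap(0,1]$ in turn, run Algorithm~\ref{alg:search} on the $s$ users from their current references. Use a fresh oracle of scale $\epsilon$ and
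\[
F=s\epsilon_*/\epsilon\in[2^{-L},s].
\]
Part (a) follows from Lemma~\ref{lem:search}. In one run, a user plays at most
\[
H\Big(1+\frac{sK}{F^2}\Big)\frac H{\epsilon^2}=H^2\Big(\frac1{\epsilon^2}+\frac K{s\epsilon_*^2}\Big)\le\frac{H^2(s+K)}{s\epsilon_*^2}=n
\]
duels. The excess of the run is at most
\[
H\Big(s+\frac{sK}F\Big)\frac H\epsilon\le\frac{H^2(s+K)}{\epsilon_*}=H\sqrt{ns(s+K)},
\]
which gives (b).

If user $i$ does not fail at scale $\epsilon$, then $j_i^*$ does not dominate some recorded reference $b$. Hence $G_i(b)\le\epsilon$, and by~\eqref{eq:monotone} the final reference has gap at most $\kappa\epsilon$. So the expected number of final gaps above $\kappa\epsilon$ is at most $s\epsilon_*/\epsilon$. The intervals $(\kappa\epsilon,2\kappa\epsilon]$ cover all possible gaps above $\kappa\epsilon_*$. The expected sum of the gaps is therefore at most $\kappa\epsilon_*s+L\cdot2\kappa\epsilon_*s$, which gives (c).
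\end{proof}

\subsection{Completing the proof}

Start from arbitrary references and use epochs of lengths $\tau=1,2,4,\dots$, stopping after $T$ rounds. Let $\Gamma=CRL$ with $C$ large. In an epoch of length $\tau$, let $n_i$ be the number of visits of user $i$ in the previous epoch, with $n_i=0$ in the first epoch.

Users with $n_i<\Gamma$ {\em rest}. The others are divided into at most $L$ groups, according to the power of two $q$ with $q\le n_i<2q$. For each group, run Lemma~\ref{lem:improve} with $n=\lfloor q/(8R)\rfloor\ge q/(16R)$. Split the epoch into $R$ windows of at least $\lfloor\tau/R\rfloor$ rounds, and execute one stage of every group in each window. An arriving user with no duel pending is offered $(b_i^0,b_i^0)$, where $b_i^0$ is its reference at the start of the epoch. If a stage is not completed in its window, play arbitrarily from then on.

By Chernoff bounds and Lemma~\ref{lem:oracle}, with probability at least $1-1/T$ all oracles are good and the following statements hold for every user and every epoch (extending the last epoch to its full length for the analysis).
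\begin{itemize}
\item If $\tau\nu_i<\Gamma/2$, then $n_i<\Gamma$.
\item If $\tau\nu_i\ge\Gamma/2$, then $\tau\nu_i/4\le n_i\le\tau\nu_i$, and user $i$ visits at least $\tau\nu_i/(4R)$ times in each window.
\end{itemize}
The complement of this event contributes at most $1$ to the regret. On the event, resting users have $\tau\nu_i\le4\Gamma$. A user in group $q$ has $q\le\tau\nu_i\le8q$ and visits at least $2n$ times per window, so every stage is completed. A group of $s$ users has $ns\le qs\le\tau$.

We may draw the oracles and the random choices of an epoch in advance, independently of its arrivals. Whenever all stages are completed, the actual run coincides with the run analyzed in Lemma~\ref{lem:improve}. Let $\Phi_\tau$ equal $\sum_i\nu_iG_i(b_i)$ at the end of the epoch if none of the above requirements has been violated so far, and zero otherwise. Part (c) gives
\begin{align}
\tau\,\E\Phi_\tau&\le\min\{\tau,4\Gamma S\}+L\max_{qs\le\tau,\ s\le S}\ 8q\cdot3\kappa LH\sqrt{\frac{16Rs(s+K)}q}\nonumber\\
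&\le C\kappa L^2H\sqrt{R(S+K)\tau}.\label{eq:phi}
\end{align}
By part (b), the total excess in the epoch is at most $L^2H\sqrt{(S+K)\tau}$.

By part (a), \eqref{eq:monotone} and~\eqref{eq:triangle}, a duel of user $i$ costs at most $4\kappa^2G_i(b_i^0)$ plus $2\kappa$ times its excess. The same is true of the idle duel, with excess zero. The arrivals in an epoch are independent of its initial references. So, for $\tau\ge2$, the epoch contributes at most
\[
4\kappa^2\tau\,\E\Phi_{\tau/2}+2\kappa L^2H\sqrt{(S+K)\tau}
\]
to the regret. Substituting~\eqref{eq:phi} and summing the geometric series proves Theorem~\ref{thm:upper}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:numeric}]
Simulate a duel $(j,k)$ with two visits. Offer $j$ and then $k$, observe rewards $y$ and $y'$, and let $j$ win with probability $(1+y-y')/2$. Then $\Delta_i(j,k)=(g_i(M_{ij})-g_i(M_{ik}))/2$, which satisfies Assumption~\ref{ass:link} with $B=0$. The proof above provides $2n$ visits per window, which is enough. On an idle visit, offer $b_i^0$. Offering item $j$ has regret $2G_i(j)$, so the same bound holds up to a factor of two.
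\end{proof}

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Fix a valid oracle. All probabilities in this appendix refer to the algorithm's random choices. In the error estimates, $O(\cdot)$ may hide a factor $\log C_0$ but has no other dependence on $C_0$. For example, $\log\Lambda=O(L)$ and $\log|\V|=O(dL)$. We ignore the halting rule until the last subsection.

\subsection{A lemma on ordered vectors}

The following lemma says that, in a long ordered sequence, the order constraints on the earlier vectors force most vectors to be close to their predecessors.

\begin{lemma}\label{lem:chain}
Let $x_1,\dots,x_n\in[-1,1]^d$, and let
\[
U^t=\big\{u\in[-1,1]^d:\ \ip u{x_1}\ge\sigma,\quad\ip u{x_l}\le e^{2\eta}\ip u{x_{l+1}}\ \text{ for }l<t\big\}.
\]
Call $t<n$ {\em exceptional} if some $u\in U^t$ has $|\ip u{x_{t+1}-x_t}|>\xi\ip u{x_t}$. The number of exceptional indices is at most
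\[
\frac{4d}\xi\Big(\log\frac{2dn}\sigma+2\eta n\Big).
\]
\end{lemma}

\begin{proof}
Put $y_l=e^{2\eta(l-1)}x_l$ and $g_l=y_{l+1}-y_l$. Define symmetric convex bodies by
\[
Q_1=\frac\sigma d[-1,1]^d,\qquad Q_{t+1}=Q_t+[-g_t,g_t].
\]
If $u\in U^t$, then $\ip u{g_l}\ge0$ for $l<t$, and so
\[
\max_{x\in Q_t}|\ip ux|=\frac\sigma d\|u\|_1+\sum_{l<t}\ip u{g_l}\le\ip u{y_1}+\sum_{l<t}\ip u{g_l}=\ip u{y_t}.
\]
Suppose that $g_t\in\frac\xi2Q_t$. Then, for every $u\in U^t$, the ratio $e^{2\eta}\ip u{x_{t+1}}/\ip u{x_t}$ lies in $[1-\xi/2,1+\xi/2]$. Since $2\eta\le\xi/2$, the index $t$ is not exceptional.

Thus an exceptional $t$ has $g_t\notin\frac\xi2Q_t$. By symmetry and convexity, every chord of $Q_t$ parallel to $g_t$ then has length at most $4\|g_t\|_2/\xi$. If $P$ is the $(d-1)$-dimensional volume of the projection of $Q_t$ onto $g_t^\perp$, it follows that $\vol Q_t\le4\|g_t\|_2P/\xi$. Hence
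\[
\vol Q_{t+1}=\vol Q_t+2\|g_t\|_2P\ge(1+\xi/2)\vol Q_t\ge e^{\xi/4}\vol Q_t.
\]
The volumes never decrease, and $Q_n\subseteq2ne^{2\eta n}[-1,1]^d$. Comparing $\vol Q_n$ with $\vol Q_1$ gives the bound.
\end{proof}

\subsection{The correct guess}

Choose a maximum-volume basis among the columns of $M$. By Cramer's rule, and after padding with zeros, we can write $M_{ij}=\ip{p_i}{q_j}$ with $p_i\in[0,1]^r$ and $q_j\in[-1,1]^r$. Let $v_j\in\V$ be a nearest grid point to $(q_j,1)$. The {\em correct guess} $\theta^*$ assigns $v_a$ to each item $a$.

Consider one iteration of the while loop, after Probe.

\begin{lemma}\label{lem:safe}
If $v_j\in Z_j(\theta^*)$ and $(i,j)$ is cleared under $\theta^*$, then $j$ does not dominate $b_i$.
\end{lemma}

\begin{proof}
There is nothing to prove if no item dominates $b_i$. Otherwise take $z$ from (O2) and put $u=(-p_i,z)\in[-1,1]^d$. For every item $k$,
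\begin{equation}\label{eq:round}
\big|\ip u{v_k}-(z-M_{ik})\big|\le\eta\sigma/4.
\end{equation}
An anchor $a\in J_i$ does not improve on $b_i$, so $z-M_{ia}\ge2\sigma$. Its relative error in~\eqref{eq:round} is therefore at most $\eta/8$, and $\ip u{v_a}\ge\sigma$. Since $(1+\eta)(1+\eta/8)/(1-\eta/8)\le e^{2\eta}$, condition (O2) shows that $u\in U_i(\theta^*)$.

Let $a$ be the anchor to which $w_1,\dots,w_p$ are tied. Applying~\eqref{eq:spanner} to $v_j$ gives
\[
\ip u{v_j}=\ip u{v_a}+\sum_l\lambda_l\ip u{w_l-v_a}\ge(1-d\xi)\ip u{v_a}\ge\sigma/2.
\]
By~\eqref{eq:round}, $M_{ij}<z$. So $j$ does not dominate $b_i$.
\end{proof}

\subsection{One halving step}

Condition on the state after Retire, and let $Y$ be the set of candidates in $E$ at that time. Condition also on Sample producing enough hits. The hits in the three batches are then independent and uniform on $Y$. Let $\mu$ be the distribution of the item of a uniform entry of $Y$, and write
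\[
N_i=\{j:(i,j)\in E\},\qquad\mu_i=\mu(N_i).
\]
Every column of $E$ has at most $D$ entries, so
\begin{equation}\label{eq:degree}
\sum_i\mu_i\le D.
\end{equation}
Let $e_j(x)$ be the number of entries in column $j$ of $E$ that $x$ does not fit under $\theta^*$. It is determined by the first two batches.

\begin{lemma}\label{lem:fit}
$\displaystyle\E\sum_j\mu(j)\,e_j(v_j)=O(d^2LD/\Lambda)$.
\end{lemma}

\begin{proof}
The sum equals $\sum_i\mu\{j\in N_i:v_j\text{ does not fit }(i,j)\}$. Fix a user with $\mu_i>0$. We bound separately the items that improve on its new reference and those that do not.

\emph{Improving items.} For $b\in I_i$, let $W_b$ be the set of items in $N_i$ that improve on $b$. Extend the items of the first batch to an infinite independent sequence from $\mu$. If the list of user $i$ misses $W_b$, then either the first $m$ terms miss $W_b$, or the first $\Lambda$ terms that lie in $N_i$ miss it. The probability of this is at most
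\[
e^{-m\mu(W_b)}+e^{-\Lambda\mu(W_b)/\mu_i}.
\]
By (O1), Climb ends within $\Lambda$ moves at a reference $b_i$ for which the list misses $W_{b_i}$. A union bound over $b$ shows that
\[
\mu(W_{b_i})\le\log(2K\Lambda)\Big(\frac1m+\frac{\mu_i}\Lambda\Big)
\]
except with probability $1/\Lambda$. Since $\mu(W_{b_i})\le\mu_i$ always,
\begin{equation}\label{eq:improving}
\E\mu(W_{b_i})=O(L)\Big(\frac1m+\frac{\mu_i}\Lambda\Big).
\end{equation}

\emph{The other items.} Fix the first batch, and hence $b_i$. Let $n$ be the length of the list of user $i$ in the second batch. Given $n$, append to the list an independent item $j$ drawn from $\mu(\cdot\mid N_i)$. The resulting $n+1$ items are independent and identically distributed. Let $J^+$ be the set of those that do not improve on $b_i$. Apply Lemma~\ref{lem:chain} to their vectors, in the order of the canonical path of $J^+$.

Call a position of the extended list {\em bad} if its item belongs to $J^+$, occurs only once in the list, and either starts the path or immediately follows an exceptional index. As $n\le\Lambda$ and $\eta=1/\Lambda$, there are $O(d^2L)$ bad positions. The definition is symmetric in the positions. So the last position is bad with probability $O(d^2L)/(n+1)$.

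Suppose that $j$ does not improve on $b_i$ and its position is not bad. If $j$ occurs earlier in the list, then $a(i,j)=j$, and $v_j$ fits $(i,j)$. Otherwise $J_i=J^+\setminus\{j\}$, and $j$ is in place $t+1$ of the path for a non-exceptional $t$. The first $t$ items of the path belong to $J_i$, so $U_i(\theta^*)\subseteq U^t$. Hence $v_j$ is tied to its predecessor, and again it fits $(i,j)$.

Finally, $n$ is the minimum of $\Lambda$ and a binomial variable $X$ with parameters $m$ and $\mu_i$. Since $\E\frac1{X+1}\le\frac1{m\mu_i}$, we get $\E\frac1{n+1}\le\frac1\Lambda+\frac1{m\mu_i}$. The expected $\mu$-mass of the non-improving items of $N_i$ that do not fit is thus
\[
O(d^2L)\Big(\frac1m+\frac{\mu_i}\Lambda\Big).
\]
Add~\eqref{eq:improving} and sum over $i$, using~\eqref{eq:degree} and $S/m\le D/\Lambda$.
\end{proof}

For a guess $\theta$, let $\err(\theta)$ be the fraction of the entries of $Y$ that are still candidates after Climb and lie outside $E(\theta)$.

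\begin{lemma}\label{lem:halve}
If $C_0$ is large enough, then $\E\err(\hat\theta)\le1/(4L)$.
\end{lemma}

\begin{proof}
Call column $j$ {\em typical} if $e_j(v_j)\le\beta D$. By Lemma~\ref{lem:fit} and Markov's inequality, the other columns have expected $\mu$-mass $O(d^3L/\Lambda)=O(1/(C_0L))$.

Fix the first two batches. For each $j$ and $x\in\V$, a probe of column $j$ lands on an entry that $x$ does not fit with probability $e_j(x)/D$. By Hoeffding's inequality, all the corresponding empirical frequencies are within $\beta$ of their means, except with probability
\[
2K|\V|e^{-2\beta^2\Lambda}=\exp\big(O(dL)-C_0dL^2/18\big)\le\frac1{16L}.
\]
Suppose that they are, and let $j$ be typical. Then $v_j\in Z_j(\theta^*)$, and every $x\in Z_j(\theta^*)$ has $e_j(x)\le3\beta D$. If all of $w_1,\dots,w_p$ fit $(i,j)$, they are all tied to $a(i,j)$, so the entry is cleared. Hence at most $3\beta dD=D/2$ entries of the column are uncleared, and $E(\theta^*)$ keeps all of them. By Lemma~\ref{lem:safe}, none of the cleared entries is a candidate. Typical columns thus contribute nothing to $\err(\theta^*)$, and
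\[
\E\err(\theta^*)\le O\Big(\frac1{C_0L}\Big)+\frac1{16L}\le\frac1{8L}.
\]

The third batch is independent of the new references and of the sets $E(\theta)$. Select minimizes the empirical version of $\err$ on this batch over at most $|\V|^m$ guesses. By Hoeffding's maximal inequality,
\[
\E\err(\hat\theta)\le\E\err(\theta^*)+2\sqrt{\frac{\log(2|\V|^m)}{2m'}}\le\frac1{8L}+O\Big(\frac1{\sqrt{C_0}\,L}\Big)\le\frac1{4L}.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\emph{Failures.} By construction, the columns of $E$ always have at most $D$ entries. A pass therefore has at most $L$ iterations, and $E$ is empty if the pass runs to the end.

Suppose there are $X$ candidates at the start of a pass. All of them lie in $E$. A candidate that remains at the end of the pass was either discarded by some Select step while it was still a candidate, or belonged to $Y$ when the pass ended early. By Lemma~\ref{lem:halve}, the expected number of the first kind is at most $X/4$.

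If $|Y|\ge f$, the expected number of hits is at least $2(2m+m')$. By a Chernoff bound, the pass then ends at that iteration with probability at most $e^{-m/2}\le1/(4L)$. So the expected number of the second kind is at most $f+X/4$.

A pass thus leaves at most $X/2+f$ candidates in expectation. After $3L$ passes, the expected number is at most
\[
2^{-3L}SK+2f\le F/8,
\]
where we used $SK\le2^L/4$, $F\ge2^{-L}$ and $L\ge2$. Since $|E|\le KD$, each Retire step removes at most $f$ users, for a total of at most $3L^2f=3F/8$. A user who fails is retired or has a remaining candidate. Without the halting rule, the expected number of failures is therefore at most $F/2$.

\emph{The halting rule.} A live user has at most $KD/f$ entries. Its expected number of draws is at most $N/f$ in Sample and at most $\Lambda K/f$ in Probe. A sum of independent indicators with mean at most $\bar\mu$ exceeds $2\bar\mu+x$ with probability at most $e^{-x}$. Hence the rule is triggered with probability at most $6L^2Se^{-C_0L}$. It adds at most $6L^2S^2e^{-C_0L}\le F/2$ to the expected number of failures.

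\emph{Queries.} We now treat $C_0$ as a fixed constant. There are at most $3L^2$ iterations, hence at most $6L^2$ stages, and testing whether an entry is a candidate takes $O(L^2)$ queries. Since $m\le2\Lambda S/D$, we have $N=O(d^4L^5SK/f)$. In one iteration:
\begin{itemize}
\item Sample and Select make $O(L^2N)$ queries, and $O(L^2(N/f+L))$ to any one user;
\item Climb and Anchor make $O(\Lambda^2)$ queries to each user;
\item Probe makes $O(\Lambda^2K)$ queries, and $O(\Lambda(\Lambda K/f+L))$ to any one user.
\end{itemize}
Using $\Lambda^2=O(r^6L^4)$ and $F\le S$ gives the stated bounds. Finally, references change only in Climb, where their scores increase by (O1). \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:exactlower}}

\subsection{A sketch of the proofs}

In each construction, a hidden index affects only the comparisons that involve it. For regret we use the standard change-of-measure argument~\cite{ACFS}, and for exact comparisons we count. To give every user its own hidden index $t$ while keeping the rank bounded, we use the quadratic $(j-t)^2$. Hiding its shape by widely separated scales is similar in spirit to the lower bound for unbounded precision in~\cite{KLMZ}.

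\subsection{Regret}

Divide the users into $g$ equal groups, where $g\in\{1,S\}$. Give each group an independent uniform index $t\in[q]$, where $2\le q\le K$ and $gq\le T$. Put $\epsilon=\frac18\sqrt{gq/T}$. For the users of the group, let $\Delta_i(t,k)=\epsilon$ for all $k\ne t$, and let all duels that do not involve $t$ be fair.

Fix a group. Let $P_t$ be the law of the history when its index is $t$, and let $P_0$ be the law when all of its duels are fair. Let $n_t$ count its duels that involve $t$. Then $\mathrm{KL}(P_0\|P_t)\le4\epsilon^2\E_0n_t$ and $\sum_t\E_0n_t\le2T/g$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_0$ and $P_t$, averaged over $t$, is at most
\[
\sqrt{4\epsilon^2T/(gq)}=1/4.
\]
So in any round, given that the arriving user belongs to the group, the duel $(t,t)$ is offered with probability at most $1/q+1/4\le3/4$. Every other duel costs at least $\epsilon$. The regret averaged over the instances is therefore at least $T\epsilon/4=\sqrt{gqT}/32$.

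For Theorem~\ref{thm:lower}(a), take whichever of $(g,q)=(1,K)$ and $(g,q)=(S,2)$ has the larger product, with $M_{ij}=\mathbf 1\{j=t\}$. The rank is at most $2$, and $\Delta_i(j,k)=\epsilon(M_{ij}-M_{ik})$. For part (b), take $(g,q)=(S,K)$ and $M_{ij}=1-(j-t)^2/K^2$. The rows lie in the span of $1$, $j$ and $j^2$, and item $t$ leads every other item by at least $K^{-2}$. \qed

\subsection{Exact comparisons}

\emph{Part (a).} First let each user give score $1$ to an independent uniform item of $\{1,2\}$ and score $0$ to all other items. The algorithm errs with probability at least $1/2$ on a user it never questions. So $(S-Q)/2\le F$, and $Q\ge3S/4$.

Next, let item $1$ have score $1/2$ for everyone. Choose a uniform item $t\in\{2,\dots,K\}$ and an independent uniform set $U$ of $8F$ users. Give $t$ score $1$ for the users in $U$, and let all remaining scores be $0$. Fix the algorithm's random choices, and consider its run on the instance with $U$ empty. Each question of this run involves both $t$ and a user of $U$ with probability at most $16F/(S(K-1))$.

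If $Q\le S(K-1)/(32F)$, then with probability at least $1/2$ no question does so, and the actual output equals the output of this run. That fixed output assigns $t$ to at most $8F/(K-1)\le2F$ users of $U$ in expectation. The expected number of errors is then at least $4F-2F>F$, a contradiction. Both families have rank at most $2$ and precision $1$.

\emph{Parts (b) and (c).} We use the following observation. Suppose each user has an independent uniform index $t\in[q]$, with $q\ge8$, and that different indices require different outputs. Suppose also that every question has a default answer, which is correct except for at most two values of the questioned user's index. Then $Q\ge cSq$.

To see this, fix a user, the other indices and the algorithm's random choices. Run the algorithm with default answers for this user. Its first $\lfloor q/16\rfloor$ questions to the user are sensitive to at most $q/8$ values of $t$. For any other value, an actual run that asks the user at most $q/16$ questions coincides with the default run, whose output is correct for at most one value. So the probability that the user is asked at most $q/16$ questions and is served correctly is at most $1/8+1/q\le1/4$. At least $7S/8$ users are served correctly in expectation. Hence $Q\ge(5S/8)(q/16)$.

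For (b), take $q=K-1$ and $W=2K^2$. Give item $K$ score $0$, and give item $j<K$ score
\[
-W^j\big((j-t)^2-\tfrac12\big).
\]
Item $t$ is the only one with a positive score. For $j\ne t$ the bracket lies in $[\frac12,K^2)$, so the order of the remaining items does not depend on $t$.

For (c), take $q=K/2$ and name the items $(j,0)$ and $(j,1)$ for $j\in[q]$. Give them the scores
\[
4q^2j\qquad\text{and}\qquad4q^2j+(j-t)^2-\tfrac12.
\]
Items in different pairs are ordered by $j$. Within a pair, $(j,1)$ is the better item unless $j=t$.

In both families every row is a quadratic polynomial in $t$ with fixed vector coefficients. The rank is thus at most $3$, and at most $4$ after an affine rescaling to $[0,1]$. Before rescaling, all scores are multiples of $\frac12$. Their absolute values are at most $W^K$ in (b) and $O(K^3)$ in (c), which gives the stated precisions. The observation applies to both families and completes the proof. \qed

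\end{document}
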